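# Exact rate functions and a ground-state phase transition in linear statistics of free fermions in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive large-deviation rate functions of linear statistics $\sum_i f(x_i)$ of non-interacting spinless fermions in their ground state in $d$ dimensions. No symmetry of $f$ is assumed.

(i) In a harmonic trap with arbitrary frequencies we find the rate function, the optimal density and the local correlation kernel, provided that $f$ is mildly regular and the effective potential created by the constraint is uniformly convex. This covers the entire lower tail of $\sum_i|x_i|^m$ for $m\ge1$. The solution is the Fermi sea of an explicit classical Hamiltonian. For an isotropic trap and smooth $f$ its orbits are ellipses, which take the place of the single interval of the one-dimensional Coulomb gas.

(ii) For the uniform gas in $\mathbb R^d$, $d\ge2$, and smooth compactly supported $f$, the scaled cumulant generating function is exactly a polynomial of degree at most $d+1$ on an explicit interval around zero.

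(iii) For a two-dimensional periodic box and a trigonometric polynomial $f$, we find the rate function near the mean. It has a fourth-order phase transition at the mean itself, unless an explicit functional of $f$ vanishes.

## I. Introduction and formalism

Eigenvalues of random matrices and positions of fermions are basic examples of random points that repel each other strongly. On the line, the Coulomb gas method reduces the large deviations of a sum over eigenvalues to a linear integral equation. Valov, Meerson and Sasorov [1] applied it to $\sum_i|\lambda_i|^m$ for Gaussian matrices. They solved the single-interval phase explicitly and found several phase transitions, some located at the ground state, that is, at the mean value of the statistics. They closed by asking whether trapped fermions behave similarly.

In a one-dimensional harmonic trap free fermions are GUE eigenvalues [2]. For $d\ge2$ the squared Slater determinant is not a product of pair interactions, and the integral equation is lost. Rotationally symmetric problems can be split into one-dimensional sectors [3–5]. Without symmetry, individual cumulants of the uniform gas are known [6–8], and there are non-rigorous hydrodynamic approaches to rare fluctuations [9, 10].

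The closest general results come from pluripotential theory. For polynomial ensembles it gives a large deviation principle, with an optimal density defined implicitly by an obstacle problem for the complex Monge–Ampère equation [11–13]. On real sets this problem has been solved for convex bodies without a potential, by means of inscribed ellipses [14, 15], and for some special potentials [16]. Local correlation kernels are known in cases such as the ball [17]. To our knowledge, no solution was available for a general convex potential on $\mathbb R^d$ when $d\ge2$. We obtain one here, and use the same method to find a new ground-state transition.

We consider three systems as $\hbar\to0$. In each, the occupied orbitals span a space $e^{-Q_0/\hbar}\mathcal V$.

* **Trap.** The one-particle Hamiltonian is $-\frac{\hbar^2}{2}\Delta+\frac12\sum_j\omega_j^2x_j^2$ on $\mathbb R^d$, with $\omega_j>0$. The levels $\alpha\in\mathbb Z_{\ge0}^d$ with $\hbar\,\omega\cdot\alpha\le1$ are filled. Then $Q_0=\frac12\sum_j\omega_jx_j^2$, and $\mathcal V$ is spanned by the corresponding monomials $x^\alpha$.
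* **Uniform gas.** Here $Q_0=0$, and $\mathcal V$ consists of the functions in $L^2(\mathbb R^d)$ with Fourier transform supported in $|\xi|\le1/\hbar$.
* **Periodic box.** The space is $(\mathbb R/2\pi\mathbb Z)^2$, $Q_0=0$, and $\mathcal V$ is spanned by the $e^{ik\cdot x}$ with $\hbar|k|\le1$.

Let $N$ be the number of particles; for the uniform gas put $N=\hbar^{-d}$. The statistics is

$$\mathcal A=\frac1N\sum_i f(x_i).\tag{1}$$

Reweighting the ground-state probability by $e^{2\Lambda N\mathcal A/\hbar}$ gives a determinantal process again [18]. Its kernel is the orthogonal projection $P$ onto $e^{-Q/\hbar}\mathcal V$, with the effective potential

$$Q=Q_0-\Lambda f.\tag{2}$$

In this tilted state $\mathcal A$ has mean $A_\hbar(\Lambda)=N^{-1}\operatorname{Tr}fP$, which increases with $\Lambda$, and variance at most $N^{-2}\operatorname{Tr}f^2P$.

Suppose that $A_\hbar(s)\to A(s)$ for all $s$ from $0$ to $\Lambda$, and that $\operatorname{Tr}f^2P=O(N)$. Integrating in $s$ and undoing the tilt gives

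$$\Phi(\Lambda):=\lim_{\hbar\to0}\frac{\hbar}{2N}\ln\mathbb E\,e^{2\Lambda N\mathcal A/\hbar}=\int_0^\Lambda A(s)\,ds,\qquad \Psi(A(\Lambda))=\Lambda A(\Lambda)-\Phi(\Lambda).\tag{3}$$

Here the rate function $\Psi(A)$ is the limit, as $\epsilon\to0$, of both the upper and the lower limit in $\hbar$ of $-\frac{\hbar}{2N}\ln\mathbb P(|\mathcal A-A|<\epsilon)$. For the trap with $d=\omega=1$, the quantities $Q$, $\Lambda$ and $\Psi$ are those of Ref. [1] at $\beta=2$. The task is to find $A(\Lambda)$.

Let $\mathcal C$ be the Hilbert transform, with Fourier multiplier $-i\operatorname{sgn}\xi$, and let $|D|=\mathcal C\,d/dt$. Thus

$$|D|u(0)=-\frac1\pi\int_0^\infty\frac{u(t)+u(-t)-2u(0)}{t^2}\,dt=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{u(0)-u(t)}{1-\cos t}\,dt,\tag{4}$$

where the last form holds for $2\pi$-periodic $u$. Brackets $\langle\cdot\rangle$ denote the mean over a period or over the box, and $|K|$ is the Lebesgue measure of a set $K$.

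In the trap we call a curve $\gamma:\mathbb R\to\mathbb R^d$ *admissible* if it is periodic and each $\gamma_j$ is a trigonometric polynomial with angular frequencies at most $\omega_j$. In the other two systems the admissible curves are straight lines of unit speed. Put

$$L(\gamma,p)=p\cdot\dot\gamma(0)+|D|(Q\circ\gamma)(0),\qquad \mathcal H(x,p)=\sup_{\gamma(0)=x}L(\gamma,p),\tag{5}$$

with the supremum over admissible curves, and

$$K(x)=\{p:\mathcal H(x,p)\le1\},\qquad\Omega=\{(x,p):p\in K(x)\}.\tag{6}$$

The convex set $K(x)$ will be the local Fermi sea of the optimal fluctuation.

**Theorem 1 (trap).** *Let $f$ be continuous, of at most polynomial growth, and $C^2$ outside a closed null set $\Sigma$. Let $I$ be the interval of those $\Lambda$ for which $Q-c|x|^2$ is convex for some $c>0$. Let $\Lambda\in I$, and use Eqs. (5) and (6) for $x\notin\Sigma$.*

*(a) The volume of $\Omega$ is $v=(2\pi)^d/(d!\prod_j\omega_j)$. Equation (3) holds with the continuous function*

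$$A(\Lambda)=\int f\rho\,dx,\qquad\rho(x)=|K(x)|/v,\tag{7}$$

*and $\rho$ is the limiting density of the tilted gas.*

*(b) In $L^2(dx\,du)$,*

$$\hbar^dP\Big(x+\frac{\hbar u}2,\,x-\frac{\hbar u}2\Big)\longrightarrow\frac1{(2\pi)^d}\int_{K(x)}e^{ip\cdot u}\,dp.\tag{8}$$

*(c) Suppose also that the $\omega_j$ are integers and $f\in C^\infty$. For $w\in\mathbb C^d$, let $\gamma_w$ minimize $\langle Q\circ\gamma\rangle$ over the $2\pi$-periodic curves with $\gamma_j(t)=\operatorname{Re}(w_je^{i\omega_jt})+$ lower harmonics. Put*

$$\mathcal F(w)=\langle Q\circ\gamma_w\rangle,\qquad E(w)=2\operatorname{Re}\sum_j\omega_jw_j\,\partial_{w_j}\mathcal F.\tag{9}$$

*Then the $\gamma_w$ are the trajectories of the Hamiltonian $\mathcal H$, and for every continuous $g$*

$$\int g\rho\,dx=\frac1v\int_{E\le1}\langle g\circ\gamma_w\rangle\,\det\big(4\,\partial_{w_j}\partial_{\bar w_k}\mathcal F\big)\,d^{2d}w.\tag{10}$$

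When all $\omega_j=1$, the curves $\gamma_w$ are ellipses, and only the center has to be optimized. For $d=1$, $\mathcal F$ is the potential part of the Mhaskar–Saff functional, and Eq. (10) is the Buyarov–Rakhmanov superposition of arcsine laws [19].

For the uniform gas, let $|\theta\cdot D|$ be the Fourier multiplier $|\theta\cdot\xi|$, and put

$$h(x,\theta)=|\theta|+\Lambda\,|\theta\cdot D|f(x),\qquad M(x,\theta)=\mathrm{Id}-\frac\Lambda\pi\int_{\mathbb R}\nabla^2f(x+t\theta)\,dt.\tag{11}$$

**Theorem 2 (uniform gas).** *Let $d\ge2$ and $f\in C_c^\infty(\mathbb R^d)$. On the open interval of those $\Lambda$ for which $M(x,\theta)$ is positive definite for all $x$ and all unit $\theta$, Eq. (3) holds with*

$$A(\Lambda)=\frac1{d\,(2\pi)^d}\int f(x)\int_{S^{d-1}}h(x,\theta)\det M(x,\theta)\,d\theta\,dx.\tag{12}$$

*On this interval $\Phi$ is a polynomial of degree at most $d+1$.*

In a periodic box the integral in Eq. (11) can diverge along closed straight lines. This is the origin of the ground-state transition. Every real trigonometric polynomial of zero mean can be written as

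$$f(x)=\sum_qf_q(q\cdot x).$$

Here $q$ runs over finitely many pairwise non-parallel primitive vectors of $\mathbb Z^2$, and each $f_q$ is a trigonometric polynomial of one variable with zero mean. Put $a_q(x)=(|D|f_q)(q\cdot x)$.

For a measure $\sigma$ on the circle let $\|\sigma\|^2=\sum_{k\ne0}|\langle e^{iks}\sigma\rangle|^2/|k|$, its Coulomb energy. Define

$$\Delta_g(r)=\min\big\{\,\|\kappa-r-|D|g\|^2:\ \kappa\ge0,\ \langle\kappa\rangle=r\,\big\}.\tag{13}$$

This is the energy cost of positivity for a circular Coulomb gas. It vanishes for $r\ge\max(-|D|g)$.

**Theorem 3 (periodic box).** *Let $f\ne0$ be as above. For all sufficiently small $|\Lambda|$, Eq. (3) holds with*

$$\pi\Phi(\Lambda)=2\Lambda^2\sum_q|q|\langle f_q|D|f_q\rangle+\frac43\Lambda^3\sum_{\{q,q'\}}|q\wedge q'|\langle fa_qa_{q'}\rangle-2\Lambda^4\sum_q|q|^3\int_0^\infty\frac{\Delta_{\pm f_q}(r)\,r\,dr}{\sqrt{1-\Lambda^2|q|^2r^2}},\tag{14}$$

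*where $\pm$ is the sign of $\Lambda$ and $\{q,q'\}$ runs over unordered pairs. The rate function is $C^3$ near the mean $A=0$. Its fourth derivative jumps there if and only if*

$$J(f):=\sum_q|q|^3\int_0^\infty\big[\Delta_{f_q}(r)-\Delta_{-f_q}(r)\big]\,r\,dr\ne0.\tag{15}$$

*Any $f$ can be made to satisfy Eq. (15) by adding an arbitrarily small trigonometric polynomial.*

Theorems 1, 2 and 3 are proved in Secs. II, III and IV. Section V summarizes the results and their limits. The Appendix contains three a priori bounds.

## II. Optimal Fermi sea in a harmonic trap

The proof has three steps. Each admissible curve excludes a part of phase space. What remains has exactly enough volume for $N$ fermions. The Pauli principle then forces it to be full.

We use the coherent states

$$\varphi_{x,p}(y)=(\pi\hbar)^{-d/4}e^{ip\cdot(y-x)/\hbar-|y-x|^2/2\hbar}$$

and the occupation (Husimi) function $n(x,p)=\|P\varphi_{x,p}\|^2$. In the box the Gaussian is smoothly cut off at a fixed radius and normalized. Always $0\le n\le1$. The $x$-marginal of $n$ is $(2\pi\hbar)^dP(x,x)$ smoothed on the scale $\sqrt\hbar$. In the trap and in the box,

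$$\int n\,dx\,dp=(2\pi\hbar)^dN,\qquad\int(|x|^2+|p|^2)\,n\,dx\,dp\le C.\tag{16}$$

The inequality follows from Eqs. (A1) and (A2) of the Appendix.

### A. A bound from every curve

The first step needs no convexity and applies to all three systems.

**Lemma 1.** *Let $Q$ be locally Lipschitz and $C^2$ near $x_0$. For the uniform gas and the box, let $f$ be as in Theorems 2 and 3. If $\mathcal H(x_0,p_0)>1$, then $n(x_0,p_0)\to0$.*

*Proof.* Choose an admissible $\gamma$ with $\gamma(0)=x_0$ and $\xi_0:=L(\gamma,p_0)>1$. Put $\eta=\gamma-x_0$. For each point $y$ let

$$u_y(t)=Q(y+\eta(t)),\qquad S_y=\mathcal Cu_y.$$

The function $u_y-iS_y$ extends holomorphically to the lower half-plane, with bounded real part. For $F\in\mathcal V$, admissibility implies that $e^{-it/\hbar}F(y+\eta(t))$ is bounded and holomorphic there.

Define unitary operators $W_s$, $s\in\mathbb R$, by

$$(W_s\psi)(y)=e^{i[S_y(\hbar s)-S_y(0)]/\hbar}\,\psi(y+\eta(\hbar s)).$$

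If $\psi=e^{-Q/\hbar}F$, then $e^{-is}(W_s\psi)(y)$ is bounded and holomorphic for $\operatorname{Im}s<0$. So $s\mapsto(W_s\psi)(y)$ contains only frequencies $\xi\le1$.

Take a Schwartz function $b$ such that $\int b(s)e^{i\xi s}ds$ has compact support in $(1,\infty)$ and equals $1$ at $\xi_0$. The operator $T=\int b(s)W_s\,ds$ then satisfies $TP=0$, hence $PT^*=0$.

By Eq. (4), $S_y'(t)=|D|u_y(t)$ is continuous near $(y,t)=(x_0,0)$. The state $\varphi=\varphi_{x_0,p_0}$ concentrates at $x_0$. The shift $\eta(\hbar s)=\hbar s\dot\gamma(0)+O(\hbar^2)$ is much smaller than its width. Therefore, for each fixed $s$,

$$W_s\varphi=e^{is\xi_0}\varphi+o(1)\quad\text{in }L^2.$$

By unitarity and dominated convergence, $T^*\varphi=\varphi+o(1)$. Thus $P\varphi\to0$. ∎

### B. Volume of the allowed region

**Lemma 2.** *Under the assumptions of Theorem 1, $|\Omega|\le v$.*

We first treat integer $\omega_j$ and smooth $Q$, where we prove equality. Let $\mathcal T$ be the finite-dimensional space of $2\pi$-periodic admissible curves.

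#### 1. Balanced curves

The function $\langle Q\circ\gamma\rangle$ is smooth and uniformly convex on $\mathcal T$. Hence $\gamma_w$ is unique and smooth in $w$, and $\mathcal F$ is smooth and uniformly convex.

Write $G=\nabla Q\circ\gamma$. A curve in $\mathcal T$ is one of the $\gamma_w$ exactly when each $G_j$ has no harmonics of order below $\omega_j$. We call such curves *balanced*.

A time shift acts by $R_sw=(e^{i\omega_js}w_j)_j$ and leaves $\mathcal F$ invariant. Let $X$ be the generator of $R_s$. Define forms on $\mathbb C^d$ by

$$\lambda_w(z)=d\mathcal F_w(-iz),\qquad\varpi=d\lambda=2i\,\partial\bar\partial\mathcal F.$$

Then $\lambda(X)=E$. The volume form $\varpi^d/d!$ has the positive density $\det(4\,\partial_{w_j}\partial_{\bar w_k}\mathcal F)$.

Let $\gamma=\gamma_w$, and let each $\zeta_j$ be a finite trigonometric sum with frequencies at most $\omega_j$. A frequency $k$ of $G_j$ and a frequency $l$ of $\zeta_j$ satisfy $|k|\ge|l|$. So $\operatorname{sgn}(k+l)=\operatorname{sgn}k$ unless $k+l=0$, and

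$$\mathcal C(G\cdot\zeta)-\zeta\cdot\mathcal CG=\text{const}.\tag{17}$$

If $\zeta\in\mathcal T$ has top coefficients $z\in\mathbb C^d$, averaging over $t$ identifies the constant:

$$\text{const}=\langle G\cdot\mathcal C\zeta\rangle=d\mathcal F_w(-iz)=\lambda_w(z).\tag{18}$$

#### 2. Balanced curves parametrize phase space

Define

$$\Theta(w)=(x,p)=\big(\gamma_w(0),\,-\mathcal CG(0)\big).$$

Consider variations $\zeta$ as above with $\zeta(0)=0$. The first variation of $L$ is $p\cdot\dot\zeta(0)+|D|(G\cdot\zeta)(0)$. By Eq. (4) the second variation is

$$-\frac1\pi\int_{\mathbb R}\zeta\cdot\nabla^2Q(\gamma)\,\zeta\,\frac{dt}{t^2}\le-\frac{2c}\pi\int_{\mathbb R}|\zeta|^2\frac{dt}{t^2}.\tag{19}$$

Differentiating Eq. (17) at $t=0$ shows that the first variation vanishes at $\gamma_w$ when $(x,p)=\Theta(w)$. So $\gamma_w$ is the unique maximizer in Eq. (5), and $\Theta$ is injective.

Conversely, fix $(x,p)$. By Eq. (19), $L$ has a maximizer $\gamma$ among the curves of $\mathcal T$ that start at $x$. Vary its $j$-th coordinate by $(1-\cos t)\,\tau(t)$, where $\tau$ has degree below $\omega_j$. The periodic form of Eq. (4) gives $\langle G_j\tau\rangle=0$, so $\gamma$ is balanced. The variations $\zeta=\theta\sin t$, $\theta\in\mathbb R^d$, and Eq. (17) then give $p=-\mathcal CG(0)$. Hence $\Theta$ is surjective.

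Now evaluate Eqs. (17) and (18) at $t=0$. Take first $\zeta=\dot\gamma_w$, and then $\zeta$ equal to the derivative of $\gamma_w$ in an arbitrary direction of $w$. This gives

$$\mathcal H\circ\Theta=E,\qquad\Theta^*(p\cdot dx)+d\big[\mathcal C(Q\circ\gamma_w)(0)\big]=\lambda.\tag{20}$$

Thus $\Theta^*(dp\wedge dx)=\varpi$. In particular $\Theta$ is a diffeomorphism, and it carries $\varpi^d/d!$ to Lebesgue measure.

Since $\lambda$ is invariant under $R_s$, Cartan's formula gives $\iota_X\varpi=-dE$. So $R_s$ is the Hamiltonian flow of $\mathcal H$.

#### 3. The volume

If all $\omega_j=1$, then $\mathcal F$ is even and uniformly convex, so $E=d\mathcal F_w(w)\ge c'|w|^2$. In that case $\mathcal H$ is non-negative, has compact sublevel sets, and vanishes at one point only. Larger integer frequencies admit more curves and so increase $\mathcal H$. Hence $E$ always has compact sublevel sets and is positive except at $w=0$.

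We use a standard scaling argument for Hamiltonian circle actions. Define a vector field $Z$ by $\iota_Z\varpi=\lambda$. Its flow multiplies $\varpi$ by $e^t$. Also

$$dE(Z)=\varpi(Z,X)=\lambda(X)=E.$$

So the flow is complete and multiplies $E$ by $e^t$. It follows that the volume of $\{E\le\epsilon\}$ is proportional to $\epsilon^d$.

The coefficient is found as $\epsilon\to0$. Invariance under $R_s$ forces

$$\mathcal F=\mathcal F(0)+\tfrac14w^*Bw+O(|w|^3),$$

where $B$ is positive Hermitian and commutes with $\omega=\operatorname{diag}(\omega_j)$. Then $E=\frac12w^*\omega Bw+O(|w|^3)$, and the volume density at $0$ is $\det B$. Therefore

$$|\{\mathcal H\le\epsilon\}|=\det B\,\frac{(2\pi\epsilon)^d}{d!\,\det(\omega B)}=v\,\epsilon^d.\tag{21}$$

#### 4. General $Q$ and $\omega$

Let $Q$ be non-smooth, with the $\omega_j$ still integers. Mollifications $Q_k$ have the same convexity constant. They converge to $Q$ locally uniformly, and with two derivatives near each $x\notin\Sigma$.

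For such $x$, the concave functions $L_k$ converge pointwise on $\{\gamma\in\mathcal T:\gamma(0)=x\}$ to the uniformly concave function $L$. Their maxima therefore converge, and $\lim\mathcal H_k\le\mathcal H$. Fatou's lemma and Eq. (21) give $|\{\mathcal H<\epsilon\}|\le v\epsilon^d$ for every $\epsilon>0$. The same bound follows for $\{\mathcal H\le\epsilon\}$.

For arbitrary $\omega$, take a large $T$ and the integers $k_j=\lfloor T\omega_j\rfloor$. If $\gamma$ is admissible for the frequencies $k_j$, then $\gamma(t/T)$ is admissible for $\omega$, and its value of $L$ is divided by $T$. Hence $|\Omega|\le(2\pi T)^d/(d!\prod_jk_j)$, which tends to $v$. This proves Lemma 2. ∎

### C. Filling the sea

By Lemma 1, $n\to0$ almost everywhere outside $\Omega$. By Eq. (16) and $n\le1$, this convergence also holds in $L^1$.

Counting the levels gives $\int n\to v$, so $\int_\Omega n\to v$. But $n\le1$ and $|\Omega|\le v$. Consequently

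$$|\Omega|=v,\qquad n\to1_\Omega\ \text{ in }L^1.\tag{22}$$

Taking the $x$-marginal shows that $P(x,x)/N\to\rho$ weakly. Equation (A1) extends this to continuous test functions of polynomial growth, including $f$ and $f^2$. This proves Eqs. (3) and (7).

To prove continuity, let $\Lambda_k\to\Lambda$ in $I$. As a supremum of affine functions of $\Lambda$, $\mathcal H$ is lower semicontinuous in $\Lambda$. So $1_{\Omega(\Lambda_k)}\to0$ outside $\Omega(\Lambda)$. These sets have volume $v$. By Eqs. (16) and (A1) they have uniformly bounded second moments and, up to null sets, uniformly bounded $x$-projections. The argument that gave Eq. (22) yields $1_{\Omega(\Lambda_k)}\to1_{\Omega(\Lambda)}$ in $L^1$. Part (a) follows.

For part (b), let $\mathcal W(x,p)$ be the Wigner function, that is, the Fourier transform in $u$ of the left side of Eq. (8). Since $P$ is a projection,

$$\|\mathcal W\|_2^2=(2\pi\hbar)^dN\to|\Omega|.$$

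The function $n$ is $\mathcal W$ smoothed on the scale $\sqrt\hbar$, so $\mathcal W\to1_\Omega$ weakly in $L^2$. The norms converge too, so the convergence is strong. Plancherel's theorem gives Eq. (8).

For part (c), change variables by $\Theta$ in $\int_\Omega g(x)\,dx\,dp$ and average over $R_s$. This completes the proof of Theorem 1. ∎

### D. The statistics $\sum_i|x_i|^m$

For $m\ge1$ the function $f=|x|^m$ is convex, so $I\supset(-\infty,0]$. Rescaling all coordinates in the partition function gives the virial identity

$$\operatorname{Tr}\big[(x\cdot\nabla Q)P\big]=\hbar\sum_\alpha(|\alpha|+d/2).$$

It implies $m|\Lambda|A(\Lambda)\le1/\min_j\omega_j$ for $\Lambda<0$. By continuity, $A(\Lambda)$ takes every value between $0$ and the mean. Theorem 1 thus gives the whole lower tail in every harmonic trap.

Suppose that all $\omega_j=1$ and that $f$ is a convex homogeneous polynomial of even degree $m$. The ellipses are then centered at the origin. With $\bar f(w)=\langle f(\operatorname{Re}\,we^{it})\rangle$,

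$$\mathcal F=\tfrac14|w|^2-\Lambda\bar f,\qquad E=\tfrac12|w|^2-m\Lambda\bar f,$$

and Eq. (10) is the integral of an explicit polynomial. For example, $f=x_1^4+x_1^2x_2^2+x_2^4$ is neither radial nor a sum of one-variable terms, and

$$\bar f=\tfrac38\big(|w_1|^4+|w_2|^4\big)+\tfrac14|w_1w_2|^2+\tfrac18\operatorname{Re}(w_1^2\bar w_2^2).$$

As a check, take $d=1$ and $f=x^m$. Put $c_m=\langle\cos^mt\rangle$, and let $B=|w|^2$ on the level $E=1$. Then

$$\Lambda=\frac{B-2}{2mc_mB^{m/2}},\qquad A=\int_0^1\bar f\,dE=c_mB^{m/2}\,\frac{2(m+2)-B(m-2)}{4(m+2)}.$$

These are the single-interval formulas of Ref. [1].

## III. Uniform gas: a polynomial generating function

Here $Q=-\Lambda f$, and Eq. (6) reads

$$K(x)=\{p:\ p\cdot\theta\le h(x,\theta)\ \text{for all }\theta\}.$$

For unit $\theta$, Eq. (4) shows that the Hessian of $h$ in $\theta$ equals $M$ on $\theta^\perp$, while $M\theta=\theta$. The lines that meet the support of $f$ form a compact set, so $M$ is uniformly positive. Since $d\ge2$, the even homogeneous function $h(x,\cdot)$ is convex, and it is the support function of $K(x)$.

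The usual formula for the volume in terms of the support function gives

$$|K(x)|=\frac1d\int_{S^{d-1}}h\det M\,d\theta.$$

This has degree at most $d$ in $\Lambda$.

Lemma 1 gives $n\to0$ outside $\Omega$. The particle number is now infinite, so we show directly that $\Omega$ is filled.

### A. Constructing the occupied states

For $z=x+iy\in\mathbb C^d$ and small $\epsilon>0$ put

$$U(z)=(1-\epsilon)|y|+\frac1\pi\int_{\mathbb R}\frac{Q(x+ty)}{1+t^2}\,dt.\tag{23}$$

This extension along lines, and its use with Hörmander's theorem to build band-limited functions, are due to Cohen [20].

For $y\ne0$ and $\theta=y/|y|$, differentiation gives

$$4\,\partial_z\partial_{\bar z}U=\frac1{|y|}\Big[(1-\epsilon)(\mathrm{Id}-\theta\theta^{T})+\frac1\pi\int_{\mathbb R}\nabla^2Q(x+t\theta)\,dt\Big].$$

This is non-negative for small $\epsilon$. A complex line whose direction has linearly independent real and imaginary parts meets $\mathbb R^d$ in at most one point, which is removable. Such lines are dense and $U$ is continuous. So $U$ is plurisubharmonic on $\mathbb C^d$.

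The integral in Eq. (23) is the Fourier multiplier $e^{-|y\cdot\xi|}$ applied to $Q$. Hence $U$ is Lipschitz, and

$$U(x+iy)=Q(x)+h(x,y)-\epsilon|y|+O(|y|^2).$$

Let $p_0$ be an interior point of $K(x_0)$. Let $Q_2$ be the quadratic Taylor polynomial of $Q$ at $x_0$, and put

$$\Xi(z)=Q_2(z)+ip_0\cdot(z-x_0)-\tfrac12(z-x_0)\cdot(z-x_0).$$

For small $\epsilon$ and $x$ near $x_0$ we have $h(x,y)+p_0\cdot y\ge2\epsilon|y|$. So $\operatorname{Re}\Xi-U\le-\frac14|z-x_0|^2$ in a small ball around $x_0$.

Let $\vartheta$ be a smooth cutoff in that ball, equal to $1$ near $x_0$. The closed form $g=e^{\Xi/\hbar}\bar\partial\vartheta$ obeys $|g|\le Ce^{(U-c)/\hbar}$ with $c>0$. Hörmander's theorem [21], valid for any plurisubharmonic weight, gives a solution of $\bar\partial\phi=g$ with

$$\int|\phi|^2e^{-2U/\hbar}(1+|z|^2)^{-2}\le\int|g|^2e^{-2U/\hbar}.$$

On a ball $\mathcal B$ of radius $r$ centered at $z$ one has the interior estimate

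$$|\phi(z)|\le C\big(r\sup_{\mathcal B}|g|+r^{-d}\|\phi\|_{L^2(\mathcal B)}\big).$$

With $r=\hbar$ this gives $|\phi(z)|\le(1+|z|)^2e^{(U(z)-c/2)/\hbar}$ for small $\hbar$.

Fix a Schwartz function $\chi$ with compactly supported Fourier transform and $\chi(x_0)=1$. The function $F=\chi\,(\vartheta e^{\Xi/\hbar}-\phi)$ is entire and square integrable on $\mathbb R^d$. Its exponential type is at most $(1-\epsilon)/\hbar+O(1)$. By the Paley–Wiener theorem, $F\in\mathcal V$ for small $\hbar$.

Since $Q_2-Q=O(|x-x_0|^3)$, we have

$$(\pi\hbar)^{-d/4}e^{-Q/\hbar}F-\varphi_{x_0,p_0}\to0\quad\text{in }L^2.$$

Thus $n(x_0,p_0)\to1$. Altogether, $n\to1_\Omega$ almost everywhere.

### B. The density

Now take $\chi$ real and without zeros on the support of $f$. The Husimi function of $\chi P\chi$ is bounded and converges almost everywhere to $\chi^21_\Omega$. Its second moments are bounded, by Eq. (A3) applied to $\chi$ and to $x_j\chi$. It therefore converges in $L^1$. Hence

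$$\hbar^d\operatorname{Tr}fP\to(2\pi)^{-d}\int f(x)\,|K(x)|\,dx,\qquad\operatorname{Tr}f^2P=O(\hbar^{-d}).$$

This proves Theorem 2. ∎

## IV. Periodic box: a phase transition at the ground state

### A. Separating the resonant directions

For each $q$ there are two unit vectors $\nu\perp q$. For a small fixed $\delta$ consider the disjoint caps

$$C_\nu=\{p:\ |p|\le1,\ p\cdot\nu>1-\delta\}.$$

Let $K'$ be the unit disk with all the caps removed. We show that each cap responds only to its own component $f_q$, and that $K'$ responds polynomially.

**The caps.** Every frequency $k$ of $f^\nu=f-f_q(q\cdot x)$ has $k\cdot\nu\ne0$. Let $S^\nu$ be obtained from $f^\nu$ by the multiplier $-i\operatorname{sgn}(k\cdot\nu)$. It is real, and $\nu\cdot\nabla S^\nu=|\nu\cdot D|f$. With the unitary factor $Y_\nu=e^{i\Lambda S^\nu/\hbar}$,

$$e^{\Lambda f/\hbar}=Y_\nu\;e^{\Lambda f_q/\hbar}\;e^{\Lambda(f^\nu-iS^\nu)/\hbar}.$$

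The frequencies of the last factor lie in a convex cone $\Gamma=\{g:g\cdot\nu\le-\eta|g|\}$, where $\eta>0$ depends only on $f$.

Suppose that $|p|\le1$, $g\in\Gamma$ and $(p+g)\cdot\nu>1-\delta$. Then $|p-\nu|\le\sqrt{2\delta}$ and $|g|\le\delta/\eta$. For small $\delta$,

$$|p+g|^2-|p|^2\le|g|\big(-2\eta+2\sqrt{2\delta}+\delta/\eta\big)\le0,$$

so $p+g\in C_\nu$.

Multiplication by $e^{\Lambda f_q/\hbar}$ conserves $k\cdot\nu$. It follows that

$$P\le Y_\nu(\Pi_\nu+P_\nu)Y_\nu^*.\tag{24}$$

Here $\Pi_\nu$ projects onto the frequencies with $\hbar k\cdot\nu\le1-\delta$, and $P_\nu$ projects onto $e^{\Lambda f_q/\hbar}\operatorname{span}\{e^{ik\cdot x}:\hbar k\in C_\nu\}$.

Let $n_\nu$ be the Husimi function of $Y_\nu P_\nu Y_\nu^*$. The momentum of $Y_\nu^*\varphi_{x,p}$ concentrates at $p-\Lambda\nabla S^\nu(x)$. So Eq. (24) gives

$$n(x,p)\le n_\nu(x,p)+o(1)\qquad\text{if }\ p\cdot\nu>1-\delta+\Lambda|\nu\cdot D|f(x).\tag{25}$$

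**The rest of the disk.** The body $K'$ has two equal edges parallel to each $q$, and these can be lengthened or slightly shortened. For small $|\Lambda|$, therefore, the signed Minkowski sum

$$K'(x)=K'+\Lambda\sum_qa_q(x)\,[-q,q]$$

is a convex body. Its support function is that of $K'$ plus $\Lambda|\theta\cdot D|f(x)$. Its area is

$$|K'(x)|=|K'|+4(1-\delta)\Lambda\sum_q|q|\,a_q+4\Lambda^2\sum_{\{q,q'\}}|q\wedge q'|\,a_qa_{q'}.\tag{26}$$

The $a_q$ have zero mean and are mutually orthogonal, so the mean area is $|K'|$.

The boundary of $K'(x)$ consists of translated arcs of the unit circle and of edges with normals $\nu$. A point $p\notin K'(x)$ lies beyond a tangent to an arc or beyond an edge. In the first case $n(x,p)\to0$ by Lemma 1. In the second case Eq. (25) applies.

Hence the positive part of

$$n-1_{\{p\in K'(x)\}}-\sum_\nu n_\nu$$

tends to zero pointwise. It is at most $n$, so by Eq. (16) it tends to zero in $L^1$. The integral of the whole expression tends to $(2\pi)^2\big(\pi-|K'|-\sum_\nu|C_\nu|\big)=0$. So the expression itself tends to zero in $L^1$, and

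$$\hbar^2\operatorname{Tr}fP=\big\langle f\,|K'(\cdot)|\big\rangle+\sum_\nu\hbar^2\operatorname{Tr}fP_\nu+o(1).\tag{27}$$

### B. The caps as circular Coulomb gases

The projection $P_\nu$ is an orthogonal sum over lattice lines parallel to $q$. In momentum space these lines are $\hbar/|q|$ apart. The line at distance $u$ from the origin contains $2r/\hbar+O(1)$ points of the cap, where $r=\sqrt{1-u^2}/|q|$.

In the variable $s=q\cdot x$, each summand is a circular unitary ensemble with weight $e^{2\Lambda f_q(s)/\hbar}$. Its density depends only on $s$, so only $f_q$ contributes to $\operatorname{Tr}fP_\nu$.

The large deviation principle for this ensemble [22] gives the limiting particle density $\kappa/(\pi\hbar)$. Here $\kappa$ is the unique minimizer of $\frac12\|\kappa\|^2-\Lambda\langle f_q\kappa\rangle$ among non-negative measures of mean $r$. It is also the minimizer in Eq. (13) for $g=\Lambda f_q$.

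The squared distance to a closed convex set in a Hilbert space is continuously differentiable. For the minimizer $\kappa$ in Eq. (13), this gives

$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Delta_{g+\epsilon g_1}(r)=-2\big\langle g_1\,(\kappa-r-|D|g)\big\rangle.\tag{28}$$

Summing over the lines by dominated convergence, we find

$$\hbar^2\operatorname{Tr}fP_\nu\to2|q|\int_{1-\delta}^1\Big[\Lambda\langle f_q|D|f_q\rangle-\tfrac12\,\partial_\Lambda\Delta_{\Lambda f_q}(r)\Big]du.$$

For small $|\Lambda|$, $\Delta_{\Lambda f_q}(r)$ vanishes when $u\le1-\delta$. Combine this with Eqs. (26) and (27) and with $\hbar^2N\to\pi$. The parameter $\delta$ cancels:

$$\pi A(\Lambda)=4\Lambda\sum_q|q|\langle f_q|D|f_q\rangle+4\Lambda^2\sum_{\{q,q'\}}|q\wedge q'|\langle fa_qa_{q'}\rangle-2\sum_q|q|\int_0^1\partial_\Lambda\Delta_{\Lambda f_q}(r)\,du.$$

Integrate in $\Lambda$, use $\Delta_{\Lambda g}(r)=\Lambda^2\Delta_{\pm g}(r/|\Lambda|)$, and take $r/|\Lambda|$ as the integration variable. The result is Eq. (14).

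### C. Order of the transition

On each side of $\Lambda=0$, Eq. (14) is a convergent power series. The two series agree through third order, and $\Phi''(0)>0$. Since $\Psi'$ is the inverse function of $\Phi'$, the rate function is $C^3$, and

$$\Psi^{(4)}(0+)-\Psi^{(4)}(0-)=\frac{48\,J(f)}{\pi\,\Phi''(0)^4}.\tag{29}$$

It remains to show that $J$ does not vanish identically. For $g=\cos s$ and $r<1$, the minimizer in Eq. (13) is the Gross–Witten–Wadia density [23],

$$\kappa=2\cos\frac s2\,\sqrt{\Big(r-\sin^2\frac s2\Big)_+},\qquad|s|\le\pi.$$

It satisfies $\langle\kappa\cos2s\rangle=r(1-r)^2$.

Put $g_\epsilon=\cos s+\epsilon\cos2s$. A shift by $\pi$ turns $-g_\epsilon$ into $g_{-\epsilon}$. So Eq. (28) gives

$$\int_0^\infty\big[\Delta_{g_\epsilon}-\Delta_{-g_\epsilon}\big]\,r\,dr=-4\epsilon\int_0^1r^2(1-r)^2dr+o(\epsilon)=-\frac{2\epsilon}{15}+o(\epsilon).$$

Fix a small $\epsilon\ne0$. If $J(f)=0$, add $\tau g_\epsilon(q\cdot x)$ with a direction $q$ that does not occur in $f$. This changes $J$ by a non-zero multiple of $\tau^4$. Theorem 3 is proved. ∎

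For example, $f=\cos x_1+\cos x_2+\cos(x_1+x_2)+\epsilon\cos2x_1$ has a fourth-order transition at the mean for all small $\epsilon\ne0$.

## V. Summary and discussion

Theorem 1 extends the single-interval solution of the Coulomb gas to harmonic traps in any dimension, for uniformly convex effective potentials. The optimal fluctuation is locally a filled Fermi sea, and both its volume and its shape are given by Eq. (5).

In the uniform gas, the exactly quadratic generating function known in one dimension becomes a polynomial of degree at most $d+1$. This fits the special role of the $(d+1)$-point density correlation found in Ref. [8].

The ground-state transitions of Ref. [1] come from a cusp of $f$ or from its fast growth at infinity. The transition of Theorem 3 needs neither. Fermions that move almost parallel to the crests of $f_q$ form one-dimensional gases of arbitrarily low density, and any tilt opens gaps in some of them.

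Several cases remain open here:

* The upper tail of $\sum_i|x_i|^m$ for $m\ne2$, and both tails for $m<1$, lead to non-convex $Q$ and are outside Theorem 1.
* We have not shown that the endpoints of the interval in Theorem 2 are phase transitions.
* Theorem 3 is proved in two dimensions only.
* The proofs use the polynomial or band-limited form of the orbitals, so they do not apply to anharmonic traps or to interacting fermions.

## Appendix. A priori bounds

**Confinement in the trap.** Let $F$ be a polynomial of degree at most $k\ge1$ in each variable. Expansion in Legendre polynomials gives

$$|F(x)|\le C^k(1+|x|)^{dk}\|F\|_{L^2([-1,1]^d)}.$$

In our case $k=O(1/\hbar)$, and $Q$ grows at least quadratically. Also, $P(x,x)$ is the maximum of $|\psi(x)|^2$ over unit vectors in the range of $P$. Hence

$$P(x,x)\le e^{-c|x|^2/\hbar}\qquad\text{for }|x|\ge R,\tag{A1}$$

with constants uniform on compact subsets of $I$. The gradient of a convex function of polynomial growth also has polynomial growth. So $\operatorname{Tr}\big[(|x|^2+|\nabla Q|^2)P\big]=O(N)$.

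**Kinetic energy in the trap and in the box.** The operator $\hbar\partial_j+\partial_jQ$ preserves the range of $P$. Its restriction $T_j$ is similar to $\hbar\partial_j$ acting on $\mathcal V$. So $\operatorname{Tr}T_j^2=0$ in the trap, and $|\operatorname{Tr}T_j^2|\le N$ in the box.

The Hermitian and skew-Hermitian parts of $T_j$ are $P(\partial_jQ)P$ and $P\hbar\partial_jP$. Moreover $(1-P)\hbar\partial_jP=-(1-P)(\partial_jQ)P$. In Hilbert–Schmidt norms, therefore,

$$\|\hbar\partial_jP\|_{HS}^2=\|(\partial_jQ)P\|_{HS}^2-\operatorname{Re}\operatorname{Tr}T_j^2=O(N).\tag{A2}$$

**Local bounds in the uniform gas.** Let $\psi=e^{-Q/\hbar}F$, where $F\in L^2$ has frequencies $|\xi|\le2/\hbar$. Restrict to a line parallel to a coordinate axis, and let $u$ be the restriction of $Q$.

The functions $Fe^{\pm2it/\hbar}e^{-(u\pm i\mathcal Cu)/\hbar}$ belong to the Hardy spaces $H^2$ of the upper and lower half-planes, respectively. The Poisson extension of $u$ at height $\tau$ differs from $u$ by $O(|\tau|)$. So for $|\tau|\le\hbar$,

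$$\int|F(t+i\tau)|^2e^{-2u(t)/\hbar}dt\le C\int|F(t)|^2e^{-2u(t)/\hbar}dt.$$

Cauchy's formula on circles of radius $\hbar$, integrated over all such lines, gives $\|\hbar\nabla\psi\|\le C\|\psi\|$.

Let $\chi$ be a fixed Schwartz function with compactly supported Fourier transform. For small $\hbar$ the last inequality applies to $\chi\psi$ for every $\psi$ in the range of $P$. Thus $\|\hbar\nabla(\chi P)\|_{HS}\le C\|\chi P\|_{HS}$. The right side is finite, because $P(x,x)$ is bounded for each $\hbar$.

It follows that momenta $|p|>2C$ carry at most a quarter of $\|\chi P\|_{HS}^2$. The remaining part is at most $\|1_{|p|\le2C}\,\chi\|_{HS}^2=O(\hbar^{-d})$. Hence

$$\|\chi P\|_{HS}^2+\|\hbar\nabla(\chi P)\|_{HS}^2=O(\hbar^{-d}).\tag{A3}$$
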